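\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}

\title{SYNCHRONOUS RELAXATION FOR\\ FERROMAGNETS ON ARBITRARY GRAPHS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We bound the number of iterations that synchronous relaxation needs to simulate
$n$ spins exactly, with no limit on the number of neighbors or on the strength of
the couplings. Take the Metropolis or Glauber dynamics of any ferromagnetic Ising
model with nonnegative fields, started from all plus or from equilibrium. Then
each of the first $t$ sweeps takes $O(\log(nt))$ iterations with high
probability. The constant depends on neither the graph nor the temperature. For
an arbitrary initial state, and for any attractive two-state spin system with
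rates at most one, a variant that commits after every third iteration takes on
average $O(n^{5/8})$ iterations and $O(n)$ rate evaluations per sweep. In that
generality a power of $n$ is unavoidable: an algorithm that learns the rates only
by evaluating them, polynomially many per round, needs order $\sqrt n/\log^2 n$
rounds on some system.
\end{abstract}

\section{Introduction}

A simulation of Ising spins updates one spin at a time, and each update may
depend on the one before. Synchronous relaxation \cite{EGLW93,LW01} is a way to
run it in parallel. Each processing element (PE) guesses the histories of the
other spins and generates its own history from the guess. The PEs then exchange
histories and repeat, with the same random numbers, until nothing changes. The
result is exact, so the only issue is the number of iterations.

Lubachevsky and Weiss \cite{LW01} gave a bound of order $\log N$ iterations per
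step on $N$ PEs. They assume that each PE has a bounded number of neighbors and
that the temperature is bounded away from zero. Later work allows many neighbors
if the interactions are weak. On $n$ spins with maximum degree $\Delta$, waiting
for the neighbors takes $O(\Delta t+\log n)$ rounds for $t$ sweeps. Feng, Hayes
and Yin \cite{FHY21} reduce this to $O(t+\log n)$ when the couplings, divided by
the temperature, are $O(1/\Delta)$. Liu and Yin \cite{LY22}, whose algorithm is a
relaxation, obtain $O(\|\rho\|t+\log n)$ iterations, where $\|\rho\|$ is a norm
of the Dobrushin influence matrix. On a dense graph at a fixed temperature, these
bounds can be of order $n$ per sweep, which is no better than serial simulation.
There are also fast parallel samplers for spin glasses at high temperature
\cite{L23,ADH26} and for ferromagnets in a field \cite{CLYZ25}. They sample the
Gibbs distribution and do not produce the trajectory of the spin flip dynamics.

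We show that for ferromagnets the sign of the interaction can replace every
assumption on its size. There are two results, with different mechanisms.

The first concerns nonnegative fields and a start from all plus or from
equilibrium. Here logarithmically many iterations per sweep suffice, on every
graph and at every positive temperature (Theorem~\ref{t:log}). The reason is that
some spins almost never flip, and the couplings among all the others have
logarithmic spectral radius. On the latter spins the contraction argument of
\cite{LY22} applies.

The second concerns any initial state of any attractive two-state system with
bounded rates. The system need not be local or reversible. Here $O(n^{5/8})$
iterations per sweep suffice, and $n^{3/8}$ PEs are used at constant efficiency
(Theorem~\ref{t:power}). The reason is that a spin can be guessed wrongly many
times only if its rates oscillate many times. Such a spin amplifies a small delay
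of the downward flips, and a small delay is statistically almost invisible. Hence
errors at that spin seldom affect other spins. Using a nearly invisible monotone
perturbation in this way is related to the $\sqrt n$ bound on the influence of
monotone functions \cite{BT96} and to Chatterjee's method \cite{C19}.

We also prove that, when rates are available only through evaluations, no
algorithm can bring the exponent below $1/2$ (Theorem~\ref{t:lower}). We do not
know the best exponent in $[1/2,5/8]$. Our bounds count iterations and rate
evaluations. The serial prototype is the algorithm with rejections
\cite{MRRTT53}, whereas \cite{LW01} parallelizes the rejection-free algorithm of
\cite{BKL75}.

\section{The Ising model}\label{s:model}

Let $V$ be a set of $n\ge2$ sites. Configurations $x\in\{-1,+1\}^V$ are ordered
coordinatewise. A \emph{ferromagnet} has couplings $J_{uv}=J_{vu}\ge0$, with
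$J_{vv}=0$, and fields $H_v$. We absorb the temperature into these numbers. The
Gibbs distribution and the local field at $v$ are
\begin{equation}
\pi(x)\propto\exp\Big(\sum_{\{u,v\}}J_{uv}x_ux_v+\sum_vH_vx_v\Big),\qquad
h_v(x)=\sum_uJ_{uv}x_u+H_v .
\end{equation}
Spin $v$ flips up at rate $a_v(x)=p(h_v(x))$ and down at rate
$b_v(x)=p(-h_v(x))$, where
\begin{equation}
p(h)=\min\{1,e^{2h}\}\quad\text{or}\quad p(h)=e^{2h}/(1+e^{2h}).
\end{equation}
These are the Metropolis \cite{MRRTT53} and Glauber \cite{G63} rules. Both leave
$\pi$ invariant. In both, $p$ is nondecreasing and $2$-Lipschitz, and
$p(h)\le e^h$.

We use two classical inequalities for ferromagnets with all $H_v\ge0$.
\begin{itemize}
\item[(GKS)] The expectation of any product of spins is nonnegative, and is
nondecreasing in every $J_{uv}$ and every $H_v$ \cite{KS68}.
\item[(GHS)] Every third partial derivative of the logarithm of the partition
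function with respect to the fields is nonpositive \cite{GHS70}.
\end{itemize}

More generally, an \emph{attractive system} \cite{L85} is given by any rate
functions $a_v,b_v:\{-1,+1\}^V\to[0,1]$ with each $a_v$ nondecreasing and each
$b_v$ nonincreasing. Ferromagnets with fields of either sign are attractive, also
at zero temperature. So are the contact process, bootstrap percolation, and the
heat-bath dynamics of the random-cluster model with $q\ge1$.

\section{The serial algorithm}\label{s:serial}

Each site receives \emph{up-attempts} and \emph{down-attempts} at the times of
independent Poisson processes of rate $1$. Each attempt carries an independent
uniform number $\theta\in[0,1]$. An up-attempt at $v$ \emph{succeeds in} $x$ if
$\theta<a_v(x)$, and a down-attempt succeeds in $x$ if $\theta<b_v(x)$. A
successful attempt sets the spin to $+1$ or $-1$, respectively.

The serial algorithm starts from a state $X_0$ independent of the attempts. It
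judges the attempt at time $r$ in the state $X_{r-}$, and so produces the
trajectory $X$. A \emph{sweep} is one unit of time. It takes $2n$ rate
evaluations on average.

In an attractive system, applying one attempt to two ordered states preserves
their order. Hence raising $X_0$, or inserting more up-attempts, can only raise
the trajectory.

\section{Synchronous relaxation: a general formulation}\label{s:general}

Suppose that $X$ is known up to the \emph{committed time} $s$. Let $Z$ be an
assumed history after $s$. One \emph{iteration} produces the history $\Phi Z$
that starts at $X_s$ and in which the attempt at time $r$ is judged in $Z_{r-}$.
All these judgments can be made in parallel. The same attempts are reused in every
iteration.

Induction over the attempts gives three facts.
\begin{enumerate}
\item If $Z=X$ on $[s,r)$, then $\Phi Z=X$ on $[s,r]$. So on a bounded interval
the iterates reach $X$.
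\item If $\Phi Z=Z$ on $[s,r)$, then $Z=X$ there. So correctness can be detected.
\item In an attractive system, $Z\le Z'$ implies $\Phi Z\le\Phi Z'$.
\end{enumerate}
It remains to choose the first assumption $Z^0$ and the rule for advancing the
committed time. We write $Z^j$ for the history after $j$ iterations.

\section{Synchronous relaxation for attractive systems}\label{s:algorithms}

\noindent{\bf Relaxation from above.}
This version is for ferromagnets, with one spin per PE. It has a parameter
$\ell$. At the outset it \emph{holds} the spins in
\[
B=\{v: X_0(v)=-1,\ h_v(X_0)\le-5\ell\}.
\]
If $X_0$ is all plus, then $B$ is empty and statement 3 below can be omitted.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
DO (step)
\begin{enumerate}
\item Assume that on $[s,s+1]$ the spins in $B$ are $-1$ and all others are $+1$.
\item Iterate, ignoring the attempts at sites of $B$, until the history repeats.
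\item Iterate once with all attempts. If the history changes, empty $B$ and
iterate until the history repeats.
\item Advance the committed time $s$ by $1$.
\end{enumerate}
UNTIL the committed time reaches the desired value.
\end{minipage}}

\medskip
\noindent{\bf Relaxation with early commitment.}
This version is for any attractive system. There are $N$ PEs, and each hosts one
attempt at a time. A step commits only the part of the history that has been
verified, as is also done in \cite{AGR24,GZ25}.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
DO (step)
\begin{enumerate}
\item Give the first $N$ attempts after time $s$ to the PEs. Assume
$Z^0\equiv X_s$.
\item Perform three iterations, obtaining $Z^1,Z^2,Z^3$.
\item Commit $Z^3$ up to and including the first attempt at which it differs from
$Z^2$. If there is none, commit all $N$ attempts. Advance $s$ to the time of the
last committed attempt.
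\end{enumerate}
UNTIL the committed time reaches the desired value.
\end{minipage}}

\medskip
By facts 1 and 2, both versions always output exactly the trajectory of the
serial algorithm.

\section{Efficiency}\label{s:efficiency}

Throughout, $C$ denotes an absolute constant whose value may change from line to
line. The first bound assumes nothing about the graph or the size of the
couplings.

\begin{theorem}\label{t:log}
Consider the Metropolis or Glauber dynamics of a ferromagnet with all $H_v\ge0$.
Let $X_0$ be all plus or have distribution $\pi$. Let $t\ge1$ be an integer,
$0<\eta<1$, and $\ell=\log(20nt/\eta)$. With probability at least $1-\eta$,
relaxation from above completes each of its first $t$ steps within $C\ell$
iterations.
\end{theorem}

Thus, for $t$ and $1/\eta$ polynomial in $n$, order $n/\log n$ attempts are
committed per iteration. A local field is a sum of at most $n$ terms, so an
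iteration takes polylogarithmic time on polynomially many processors. The
assumption on the fields cannot be dropped. Section~\ref{s:limits} gives a
ferromagnet in a negative field on which the first step from all plus takes order
$\sqrt n$ iterations.

The second bound also removes the assumptions on the fields, on the initial
state, and on the form of the rates.

\begin{theorem}\label{t:power}
For every attractive system, every initial state, and all $N\ge1$ and $t>0$, the
expected number of steps that relaxation with early commitment takes to reach
time $t$ is at most
\begin{equation}
\frac{2nt}{N}+Cn^{5/8}(t+1).
\end{equation}
\end{theorem}

A step makes $3N$ rate evaluations. So for $N\le\lceil n^{3/8}\rceil$ and
$t\ge1$, the expected number of iterations is $O(nt/N)$, and the expected number
of evaluations is within a constant factor of the serial one.

The last bound applies to all algorithms that treat the rates as a black box. In
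one \emph{round}, such an algorithm evaluates rates at sites and configurations
of its choice. It may use random numbers and unlimited computation between
rounds.

\begin{theorem}\label{t:lower}
For each $c>0$ there is $c'>0$ such that the following holds for large $n$.
Suppose that a black-box algorithm makes at most $n^c$ evaluations per round.
Suppose also that, for every attractive system and initial state on $n$ sites,
the law of its output is within total variation distance $1/4$ of the law of
$X_1$. Then for some system and initial state its expected number of rounds is at
least $c'\sqrt n/\log^2n$.
\end{theorem}

\section{Starting from all plus or from equilibrium}\label{s:log}

In this section all $H_v\ge0$. Let $\E_{-v}$ denote expectation in the
ferromagnet with site $v$ deleted, and put
\[
F_v=\log\E_{-v}\cosh h_v\ \ge0 .
\]
Summing over $x_v$ shows that the marginal of $\pi$ on $V\setminus\{v\}$ has
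density $e^{-F_v}\cosh h_v$ with respect to the deleted model, and that
\begin{equation}\label{e:cavity}
\E_\pi e^{-x_vh_v}=e^{-F_v}.
\end{equation}
Spin $v$ flips at rate $p(-x_vh_v)\le e^{-x_vh_v}$. So a spin with large $F_v$
rarely flips in equilibrium. The other spins are weakly coupled, in the following
sense.

\begin{lemma}\label{l:spectral}
Let $L\ge0$ and $A=\{v:F_v\le L\}$. The largest eigenvalue $\lambda$ of
$J_A=(J_{uv})_{u,v\in A}$ satisfies $\lambda\le2(L+1+\log n)$.
\end{lemma}

\begin{proof}
We may assume that $A$ is not empty. Let $y\ge0$ be a unit eigenvector for
$\lambda$, extended by zero off $A$. For $0<\alpha<1$ put $S=\{v:y_v>\alpha\}$
and $m_v=\min\{1,y_v/\alpha\}$. Let $\Gamma$ be the set of pairs in $A$ with at
least one end in $S$, and let
\[
W=2^{-n}\sum_x\exp\Big(\sum_{\{u,v\}\in\Gamma}J_{uv}x_ux_v\Big).
\]
Remove the pairs at the sites of $S$, one site at a time. Removing the remaining
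pairs at $v$ divides $W$ by the expectation of $\cosh(\sum_uJ'_{uv}x_u)$ in a
model with $v$ isolated, zero fields, and couplings at most $J$. Here
$0\le J'\le J$. The function $\cosh h_v$ is a polynomial in the spins whose
coefficients are nonnegative and nondecreasing in $J$ and $H$. By (GKS), the
divisor is therefore at most $e^{F_v}\le e^L$. After all removals $W$ becomes
$1$, so $\log W\le L|S|$.

Now apply Jensen's inequality with independent spins of means $m_v$. The relative
entropy of such a spin with respect to a uniform spin is at most $m_v^2$. Hence
\begin{equation}\label{e:meanfield}
\sum_{\{u,v\}\in\Gamma}J_{uv}m_um_v\le\log W+\sum_vm_v^2\le L|S|+\sum_vm_v^2 .
\end{equation}
Multiply by $\alpha$ and integrate over $(0,1)$. A pair with $y_u\ge y_v$
contributes
\[
J_{uv}\int_0^{y_u}\min\{\alpha,y_v\}\,d\alpha\ge\tfrac12J_{uv}y_uy_v,
\]
so the left side gives at least $\lambda/4$. The right side gives
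\[
\frac L2+\sum_vy_v^2\Big(\frac12+\log\frac1{y_v}\Big)\le\frac{L+1+\log n}2,
\]
because the entropy of the probability vector $(y_v^2)$ is at most $\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:log}]
Put $A=\{v:F_v\le6\ell\}$. Since $\ell\ge1+\log n$, Lemma~\ref{l:spectral} gives
$\lambda\le14\ell$.

\medskip
\noindent{\bf Spins that do not flip.}
Let $F_v>\ell$, and let $X'$ be the trajectory started from $\pi$. By
\eqref{e:cavity}, spin $v$ flips in $X'$ by time $t$ with probability at most
$te^{-\ell}$.

If $X$ starts from all plus and uses the same attempts, then $X\ge X'$. So if $v$
flips in $X$ and $X'_0(v)=+1$, then $v$ flips in $X'$. These two conditions are
independent, and the second has probability at least $1/2$ by (GKS). Thus, for
either start, except with probability $2nte^{-\ell}$,
\begin{equation}\label{e:good1}
\text{no spin with $F_v>\ell$ flips in $X$ by time $t$.}
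\end{equation}

\noindent{\bf The held spins.}
We claim that, except with probability $17ne^{-\ell}$,
\begin{equation}\label{e:good2}
F_v>\ell\ \text{ for all }v\in B,\qquad
X_0(v)=+1\ \text{ for all }v\notin A\cup B .
\end{equation}
This is trivial from all plus, so let $X_0$ have distribution $\pi$.

If $v\notin A$, then \eqref{e:cavity} and Markov's inequality give
$\pi(x_vh_v<5\ell)\le e^{-\ell}$. When $x_vh_v\ge5\ell$, the spin is either $+1$
or held.

If $F_v\le\ell$, put $\varphi(z)=\log\E_{-v}e^{zh_v}$. By (GHS), $\varphi'$ is
concave for $z\ge0$, and by (GKS), $\varphi'(0)\ge0$. So
$\varphi'(2z)\le2\varphi'(z)$, whence
$\varphi(2)\le4\varphi(1)\le4(F_v+\log2)$. The odd moments of $h_v$ are
nonnegative by (GKS), so $\varphi(-2)\le\varphi(2)$. Therefore
\[
\pi(h_v\le-5\ell)\le\E_{-v}\big[e^{-h_v};\,h_v\le-5\ell\big]
\le e^{-5\ell+\varphi(-2)}\le16e^{-\ell}.
\]
Summing over $v$ proves the claim.

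\medskip
\noindent{\bf The remaining spins.}
Let $K=B\cup(V\setminus A)$, and suppose that \eqref{e:good1} and \eqref{e:good2}
hold. In each step $Z^0\ge X$, and $X$ is a fixed point of the iteration in
statement 2. By monotonicity $Z^j\ge X$ for all $j$. So the spins of
$K\setminus B$ remain $+1$ in every iterate.

Consequently $X$ and the $Z^j$ coincide with the trajectory $\tilde X$ and the
iterates $\tilde Z^j$ of an auxiliary system, in which the spins of $K$ are
always kept at their initial values. We analyze the auxiliary system conditionally
on $X_0$ only.

Fix a step $[s,s+1]$. For $v\in A$, let $e_j(r)_v$ be the probability that
$\tilde Z^j(v)$ and $\tilde X(v)$ differ somewhere on $[s,r]$. A difference in
$\tilde Z^{j+1}(v)$ requires an attempt at $v$ that is judged differently in
$\tilde Z^j$ and in $\tilde X$. Both histories depend only on past attempts. A
difference at $u$ changes $h_v$ by $2J_{uv}$, and so changes each of $a_v,b_v$ by
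at most $4J_{uv}$. Thus
\[
e_{j+1}(r)\le8\int_s^rJ_Ae_j(w)\,dw,
\qquad\text{and hence}\qquad
\sum_ve_j(s+1)_v\le n\,\frac{(8\lambda)^j}{j!}.
\]
For $j=\lceil112e^2\ell\rceil$ the last quantity is at most $ne^{-\ell}$. Once
$Z^j=X$, the step ends within two more iterations. Over $t$ steps the total
probability of failure is at most $(2+17+1)nte^{-\ell}=\eta$.
\end{proof}

\section{Starting from an arbitrary state}\label{s:power}

Fix an attractive system and an initial state. We first count the steps that end
in an interval $(T,2T]$, where $T\le1$ and $m=nT\ge4$. Put
\begin{equation}\label{e:parameters}
\delta=Tm^{-5/8},\qquad M=\lceil m^{1/4}\rceil,\qquad \tau=\delta/M,\qquad
\varepsilon=2\tau/T .
\end{equation}
Then $\varepsilon\le2m^{-7/8}\le1$. We aim for steps of duration about $\delta$,
and we analyze them with a perturbation of the much smaller size $\tau$.

For $r\ge T$, the recent oscillations of the rates at $v$ are
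\[
g^+_v(r)=\max_{r-\tau\le s\le r}a_v(X_s)-a_v(X_r),\qquad
g^-_v(r)=b_v(X_r)-\min_{r-\tau\le s\le r}b_v(X_s).
\]
They lie in $[0,1]$. For $T\le t\le2T$, let $\sigma_v^+(t)$ be the time of the
last flip of $v$ in $(T,t]$, and let $\sigma_v^-(t)$ be the time of the last
up-attempt at $v$ in $(T,t]$. Each equals $T$ if there is no such event. The
accumulated oscillations are
\[
I_v^\pm(t)=\int_{\sigma_v^\pm(t)}^tg_v^\pm(r)\,dr .
\]
Define three sets of sites:
\begin{align*}
S_t&=\{v: X_t(v)=-1,\ I_v^+(t)\ge8\delta\},\\
P_t&=\{v\in S_t:\ v\text{ has an up-attempt in }(t-\delta,t]\},\\
R_t&=\{v: I_v^-(t)\ge\delta,\ X_s(v)=+1\text{ for some }s\in(t-\delta,t]\}.
\end{align*}
A spin in $S_t$ has been $-1$ for a time at least $8\delta$, so $S_t$ and $R_t$
are disjoint.

Let $\hat X_t$ be $X_t$ with all spins of $P_t\cup R_t$ set to $+1$. Informally,
at sites whose rates have oscillated enough, $\hat X_t$ grants the recent
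up-attempts and cancels the recent downward flips. The next lemma says that no
fixed monotone test notices this.

\begin{lemma}\label{l:compare}
For every nondecreasing $f:\{-1,+1\}^V\to[0,1]$ and every $t\in[T,2T]$,
\[
\E f(\hat X_t)\le\E f(X_t)+C\varepsilon\sqrt m .
\]
\end{lemma}

\begin{proof}
We build a process $Y$ whose downward flips are slightly delayed. We show that
$Y_t$ dominates $\hat X_t$, and then that $Y_t$ is nearly dominated in law by
$X_t$.

\medskip
\noindent{\bf The coupling.}
The up-attempts at $v$ cut time into \emph{cells}. Give each cell an independent
exponential variable $\xi$ of mean $1$. Except in the first cell, regard $\xi$ as
a label of the up-attempt that opens the cell. Within a cell only the first
successful down-attempt matters. We may therefore discard the down-attempts and
use an integrated rate, as in \cite{LW01}. In a cell that begins at $\sigma$, set
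$X(v)$ to $-1$ at the time $r$ when
\[
\int_\sigma^rb_v(X_w)\,dw\quad\text{reaches }\xi ,
\]
if this happens within the cell. The joint law of $X$ and the up-attempts is
unchanged, and hence so is the law of $\hat X_t$.

Put $\kappa=1/(1+\varepsilon)$ and $\rho=2\varepsilon T$. The process $Y$ has the
same initial state, up-attempts and labels. It judges up-attempts in its own
state. It sets $Y(v)$ to $-1$ when
\[
\kappa\int_{\sigma'}^rb_v(Y_w)\,dw\quad\text{reaches }\xi,
\]
where $\sigma'=0$ in the first cell and $\sigma'=\sigma+\rho$ in the others. Note
that $\kappa\sigma'\ge\sigma$ whenever $\sigma\le2T$. We claim that
\begin{equation}\label{e:envelope}
Y_r\ge X_s\qquad\text{whenever }\kappa r\le s\le r\le t .
\end{equation}
Use induction over the finitely many event times. A first violation can occur
only when a spin of $X$ is raised or a spin of $Y$ is lowered. An up-attempt that
succeeds in $X_{r-}$ also succeeds in $Y_{r-}\ge X_{r-}$. If $Y(v)$ is lowered at
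time $r$, then the induction hypothesis gives
\[
\xi=\kappa\int_{\sigma'}^rb_v(Y_w)\,dw
\le\kappa\int_{\sigma'}^rb_v(X_{\kappa w})\,dw
\le\int_\sigma^{\kappa r}b_v(X_w)\,dw .
\]
So $X(v)$ was set to $-1$ in this cell by time $\kappa r$, and it stays $-1$ up
to time $r$. This proves \eqref{e:envelope}.

For $r\ge T$ we have $r-\kappa r\ge\varepsilon T/2=\tau$. Hence, for
$T\le r\le t$,
\begin{equation}\label{e:gain}
a_v(Y_r)\ge a_v(X_r)+g_v^+(r),\qquad b_v(Y_r)\le b_v(X_r)-g_v^-(r).
\end{equation}

\noindent{\bf The set $R_t$.}
Let $v\in R_t$. Since $I_v^-(t)\ge\delta$, the current cell began at a time
$\sigma\le t-\delta$. As $X_s(v)=+1$ for some $s\in(t-\delta,t]$, we have
$X_\sigma(v)=Y_\sigma(v)=+1$ and
\[
\xi>\int_\sigma^sb_v(X_w)\,dw\ge\int_\sigma^tb_v(X_w)\,dw-\delta
\ge\int_\sigma^tb_v(Y_w)\,dw .
\]
The last inequality uses $Y\ge X$, \eqref{e:gain} and $I_v^-(t)\ge\delta$. So
$Y(v)$ has not been lowered in this cell, and $Y_t(v)=+1$.

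\medskip
\noindent{\bf The set $P_t$.}
Call an up-attempt $(r,v,\theta)$ \emph{idle} if $X_{r-}(v)=-1$ and
$\theta\ge a_v(X_{r-})$. Idle attempts and their labels have no effect on $X$.
Take two independent copies of the labeled Poisson process of up-attempts. Use
the first outside the idle region and the second inside it. The idle region at
time $r$ is determined by the past, so the spliced process has the same Poisson
law. Moreover, $X$ does not depend on the second copy.

Condition on the first copy, on the variables $\xi$ of the first cells, and on
the second copy at sites outside $S_t$. This determines $X$, $S_t$ and $R_t$. The
idle attempts at the sites of $S_t$ remain independent Poisson processes. So the
events $\{v\in P_t\}$, for $v\in S_t$, are independent and have probability at
most $\delta$.

For $v\in S_t$, all up-attempts at $v$ in $(\sigma_v^+(t),t]$ are idle, and this
interval has length at most $1$. Let $G_v$ be the event that there is exactly one
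such attempt $(r,v,\theta)$, that $\theta<a_v(X_r)+g_v^+(r)$, and that its label
exceeds $1$. The events $G_v$ are independent, and
\[
\Pr(G_v)\ge I_v^+(t)\,e^{-1}e^{-1}\ge8e^{-2}\delta\ge\delta .
\]
On $G_v$ the attempt succeeds in $Y$, by \eqref{e:gain}, and the spin is not
lowered again by time $t$. So $Y_t(v)=+1$.

Thus $Y_t\ge X_t$, and $Y_t$ is $+1$ on $R_t$ and on a random subset of $S_t$
that stochastically dominates $P_t$. It follows that
\begin{equation}\label{e:dominate}
\E f(\hat X_t)\le\E f(Y_t).
\end{equation}

\noindent{\bf The law of $Y$.}
Consider one site. For finite sets $U,D\subset[0,t]$ put
\[
\mathrm{Aft}\,U=[0,t]\cap\bigcup_{u\in U}(u,u+\rho],\qquad
\mathrm{Bef}\,D=[0,t]\cap\bigcup_{d\in D}[d-\rho,d).
\]
In law, $Y$ is the output of the serial algorithm on modified attempts. At each
site the times $U$ of up-attempts are Poisson of rate $1$. Given $U$, the times
$D$ of down-attempts are Poisson of rate $\kappa$ outside $\mathrm{Aft}\,U$. With
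respect to the law in Section~\ref{s:serial}, the pair $(U,D)$ has density
\[
\mathbf 1\{U\cap\mathrm{Bef}\,D=\emptyset\}\;\kappa^{\#D}
\exp\big((1-\kappa)t+\kappa|\mathrm{Aft}\,U|\big),
\]
where $|\cdot|$ is Lebesgue measure.

Now insert more up-attempts, at rate $1$ on $\mathrm{Bef}\,D$. This can only
raise the trajectory. Under the law in Section~\ref{s:serial}, given $D$, the set
$U\cap\mathrm{Bef}\,D$ is Poisson, is independent of the rest of $U$, and is
empty with probability $e^{-|\mathrm{Bef}\,D|}$. So after the insertion the
density is
\[
\mathcal L=\kappa^{\#D}\exp\big((1-\kappa)t
+\kappa|\mathrm{Aft}(U\setminus\mathrm{Bef}\,D)|-|\mathrm{Bef}\,D|\big).
\]
The numbers $\theta$ remain independent and uniform.

Let $Q=\#U+\#D$. Under the original law, $Q$ is Poisson with mean at most $4T$.
We have $|\log\mathcal L|\le\varepsilon(3Q+2T)$. Since $\varepsilon\le1$ and
$T\le1$,
\[
\E(\mathcal L-1)^2\le\varepsilon^2\,\E(e^{3Q+2T}-1)^2\le C\varepsilon^2T .
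\]
The sites are independent, so the product of the $n$ densities has variance at
most $\exp(C\varepsilon^2m)-1$. This is at most $C\varepsilon^2m$, because
$\varepsilon^2m\le2$. By Schwarz's inequality,
$\E f(Y_t)\le\E f(X_t)+C\varepsilon\sqrt m$. Combine this with
\eqref{e:dominate}.
\end{proof}

We return to the attempts of Section~\ref{s:serial}. Call an attempt at site $v$
and time $r\in(T,2T]$ \emph{marked} if one of the following holds. All quantities
are computed from the attempts before $r$.
\begin{enumerate}
\item[(i)] There is another attempt at $v$ in $(r-\delta,r)$.
\item[(ii)] It is an up-attempt, $X_{r-}(v)=-1$, $I_v^+(r)<8\delta$, and it fails
in $X_{r-}$ but succeeds in $X_s$ for some $s\in[r-\delta,r)$.
\item[(iii)] It is a down-attempt, $I_v^-(r)<\delta$, and it succeeds in $X_{r-}$
but fails in $X_s$ for some $s\in[r-\delta,r)$.
\item[(iv)] It is judged differently in $X_{r-}$ and in $\hat X_r$.
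\end{enumerate}
Exchanging plus with minus, and up with down, gives another attractive system. We
also mark the attempts that satisfy (ii), (iii) or (iv) in this mirror system.
Let $\check X_r\le X_r$ be the mirror counterpart of $\hat X_r$.

\begin{lemma}\label{l:marks}
The expected number of marked attempts is at most $Cm^{5/8}$.
\end{lemma}

\begin{proof}
Each expectation is found by integrating, over $(r,v,\theta)$, the probability
that an attempt placed there would be marked. By symmetry we may ignore the
mirror system. Type (i) contributes at most $2m\cdot2\delta\le4m^{3/8}$.

For type (iv), apply Lemma~\ref{l:compare} to $f=\mathbf 1\{\theta<a_v\}$ or to
$f=\mathbf 1\{\theta\ge b_v\}$. Since $\hat X_r\ge X_r$, the contribution is at
most $2m\cdot C\varepsilon\sqrt m\le Cm^{5/8}$.

For type (ii), let $\bar g(r)=\max_{r-\delta\le s\le r}a_v(X_s)-a_v(X_r)$. Marks
at $v$ occur at rate at most $\bar g(r)$, and only while $I_v^+(r)<8\delta$.
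Cutting $[r-\delta,r]$ into $M$ pieces and telescoping gives
\[
\bar g(r)\le\sum_{j=0}^{M-1}g_v^+(r-j\tau)\qquad(r\ge T+\delta).
\]
The flips of $v$ cut $(T,2T]$ into at most $3$ intervals on average. In each of
them, $I_v^+<8\delta$ holds on an initial segment $[\alpha,\beta)$, and
$\int_\alpha^\beta g_v^+\le8\delta$. Use $\bar g\le1$ before time $\alpha+\delta$
and the last display afterwards. This gives
\[
\int_\alpha^\beta\bar g(r)\,dr\le\delta+8M\delta .
\]
So type (ii) contributes at most $27nM\delta\le54m^{5/8}$. Type (iii) is bounded
in the same way, using $g_v^-$ and cutting at the up-attempts.
\end{proof}

Say that a step is \emph{interrupted} if $Z^3\ne Z^2$. By
Section~\ref{s:general}, such a step ends at the first attempt at which $Z^2$
differs from $X$.

\begin{lemma}\label{l:interrupt}
Suppose that an interrupted step begins at time $s\ge T$ and ends at time
$t\le2T$, with $t<s+\delta$. Then some attempt in $(s,t]$ is marked.
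\end{lemma}

\begin{proof}
Suppose not. By (i), each site has at most one attempt in $(s,t]$. We show that
$Z^1_{t-}\le\hat X_t$, where $\hat X_t$ is computed from the attempts before $t$.

Let $Z^1_{t-}(v)=+1$ and $X_{t-}(v)=-1$. Then $v$ has exactly one attempt in
$(s,t)$, at a time $r$ say, and $Z^1$ judges it in $X_s$.

If it is an up-attempt, then $X(v)=-1$ throughout $[s,t)$, and the attempt
succeeds in $X_s$ but fails in $X_{r-}$. As (ii) does not hold,
$I_v^+(t)\ge I_v^+(r)\ge8\delta$. So $v\in P_t$.

If it is a down-attempt, then $X_s(v)=+1$, and the attempt fails in $X_s$ but
succeeds in $X_{r-}$. As (iii) does not hold, $I_v^-(t)\ge I_v^-(r)\ge\delta$. So
$v\in R_t$.

This proves $Z^1_{t-}\le\hat X_t$. In the same way $Z^1_{t-}\ge\check X_t$. By
(iv) and its mirror image, the attempt at time $t$ is judged alike in
$\check X_t$, $X_{t-}$ and $\hat X_t$. By monotonicity it gets the same judgment
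in $Z^1_{t-}$. So $Z^2$ does not depart from $X$ at time $t$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:power}]
Every step commits at least one attempt, so we may assume $n\ge8$. An
uninterrupted step commits $N$ attempts. On average, at most $2nt/N$ such steps
end by time $t$.

Consider the interrupted steps that end in $(T,2T]$. At most one begins before
$T$. At most $T/\delta=m^{5/8}$ of the others last for a time $\delta$ or more.
By Lemma~\ref{l:interrupt}, each of the rest contains its own marked attempt. The
marks do not depend on where the steps begin. So by Lemma~\ref{l:marks} the
expected number of these steps is at most $C(nT)^{5/8}$, for every initial state.

Sum this bound over $T=\frac12,\frac14,\dots$ while $nT\ge4$. The remaining
initial interval contains at most $16$ attempts on average. Hence the expected
number of interrupted steps that end in $(0,1]$ is at most $Cn^{5/8}$. For
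$(j,j+1]$ with $j\ge1$, apply the bound with $T=1$ to the system started from
$X_{j-1}$ at time $j-1$. Adding over $j$, and adding the last step, completes the
proof.
\end{proof}

\section{Limits on the speedup}\label{s:limits}

\noindent{\bf A negative field.}
Let $n=k^2$, and arrange the sites in $k$ layers of $k$ sites. Join all pairs in
consecutive layers with coupling $n$, put $H_v=-(2k-1)n$, and start from all
plus. An inner site with no minus neighbor has $h_v=n$. Every other site has
$h_v\le-n$. With probability tending to $1$, every $\theta$ in the first sweep
lies in $(e^{-2n},1-e^{-2n})$, so every judgment follows the sign of $h_v$.

In $X$ a minus spin then never flips back. Once a layer contains one, the next
layer gets one within an exponential time of mean $1/k$. So with probability
tending to $1$ the middle layer is reached by time $1$. In $Z^j$, however, only
the $j$ outermost layers at each end can contain minus spins. Relaxation from
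above therefore needs at least $\sqrt n/2$ iterations.

To obtain a bound for all algorithms we hide the layers. Hidden layers are a
standard device in lower bounds on rounds, going back to \cite{KUW88}.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $q=\lfloor n/3\rfloor$. There are $q$ \emph{rising} sites, which start at
$-1$ and have $a_v=1$, $b_v=0$. There are $q$ \emph{falling} sites, which start
at $+1$ and have $a_v=0$, $b_v=1$. There are $q$ \emph{working} sites, which
start at $-1$ and have $b_v=0$. Any other sites have zero rates. Put
\[
\gamma=\frac{16\log q}{\sqrt q},\qquad d=\Big\lfloor\frac1{2\gamma}\Big\rfloor,
\qquad \nu=\frac1{8\sqrt q}.
\]
Let $\Lambda_1,\dots,\Lambda_d$ be random sets, each containing each working site
independently with probability $\nu$.

Say that \emph{gate $j$ is open} if at least $(j-2)\gamma q$ rising spins are
$+1$ and at most $(j+1)\gamma q$ falling spins are $-1$. Call a configuration
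\emph{small} if at most $4\sqrt q$ working spins are $+1$. Say that it
\emph{meets} $\Lambda_j$ if some spin of $\Lambda_j$ is $+1$. For a working site
$v$, put $a_v(x)=1$ in the following two cases, and $a_v(x)=0$ otherwise:
\begin{itemize}
\item $x$ is not small;
\item for some $j$, we have $v\in\Lambda_j$, gate $j$ is open, and $x$ meets all
of $\Lambda_1,\dots,\Lambda_{j-1}$.
\end{itemize}
Each condition is nondecreasing in $x$, so the system is attractive.

\medskip
\noindent{\bf The true state.}
We claim that, with probability $1-o(1)$ over the sets and the attempts, $X_1$ is
small and meets every $\Lambda_j$. Each statement in the next two paragraphs
holds with probability $1-o(1)$.

All the sizes $|\Lambda_j|$ lie between $\nu q/2$ and $2\nu q$. Put
$\psi(t)=1-e^{-t}$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the fractions
of rising and of falling spins that have flipped stay within $\gamma$ of
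$\psi(t)$ at all times. So gate $j$ is open while
$\psi(t)\in[(j-1)\gamma,j\gamma]$. This time interval lies in $[0,1]$ and has
length at least $\gamma$. It contains no up-attempt in $\Lambda_j$ with
probability at most $e^{-\gamma\nu q/2}=1/q$. By a union bound and induction on
$j$, the state $X_1$ meets every $\Lambda_j$.

Also, gate $j$ is closed unless $\psi(t)\in[(j-3)\gamma,(j+2)\gamma]$. Within
$[0,1]$ this is a time interval of length at most $5e\gamma\le14\gamma$. While
the state is small, a working spin can flip only at an up-attempt in some
$\Lambda_j$ during the corresponding interval. Given the sets, the number of such
attempts is Poisson with mean at most $d\cdot2\nu q\cdot14\gamma\le\frac74\sqrt q$.
So $X_1$ is small, and the claim follows.

\medskip
\noindent{\bf What an algorithm can find.}
Let $k=\lceil(c+2)\log_2n\rceil$ and $R=\lfloor d/k\rfloor-1$. Consider an
algorithm that stops within $R$ rounds, and treat its output as a query in round
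$R+1$. Run it against modified rates, which in round $i$ use only the indices
$j\le ik$.

In this run the queries of round $i$ are independent of the sets $\Lambda_j$ with
$j>(i-1)k$. A fixed small configuration meets each such set with probability at
most $4\nu\sqrt q=1/2$. So, except with probability $(R+1)n^c2^{-k}=o(1)$, no
small query in any round $i$ meets all of
$\Lambda_{(i-1)k+1},\dots,\Lambda_{ik}$. In that case all the modified answers
equal the true ones, and the output is not a small configuration that meets every
$\Lambda_j$.

Now suppose that an algorithm as in the theorem uses at most $R/4$ rounds on
average on every system. Stop it after $R$ rounds. This changes its output with
probability at most $1/4$. The output is then small and meets every $\Lambda_j$
with probability at least $1/2-o(1)$, a contradiction. Since $R$ is of order
$\sqrt n/\log^2n$, the theorem follows.
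\end{proof}

\end{document}
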